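\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\Gscr{\mathcal{G}}
\newcommand\Xscr{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}

\title{A Cubic Law for Misspecified Bandits \\ with Bounded Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van Roy and Dong \cite{VD} showed that the Du-Kakade-Wang-Yang lower bounds and the guarantees that stem from the eluder dimension apply in different regimes, with a grey region between them.  We determine how far any guarantee based on the eluder dimension can reach into this region.  Suppose a model class has eluder dimension $d$ and approximation error $\epsilon$, and write $2d\epsilon^2/\epsilon'^2 = 1+\eta$.  The worst-case number of trials needed to find an $\epsilon'$-optimal action is $\exp((1/6+o(1))\eta^3 d)$ when $(\log d/d)^{1/3} \ll \eta \ll 1$, and it is $(1+\eta)^{\Theta(d)}$ when $\eta \geq 1$.
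\end{abstract}

\section{Introduction}

Van Roy and Dong \cite{VD} compared two accounts of bandit learning with $d$ features that approximate rewards to within $\epsilon$.  By an example of Du, Kakade, Wang, and Yang \cite{DKWY}, an agent may have to search through a constant fraction of its $n$ actions once $\epsilon\sqrt{d} \geq \sqrt{8 \log n}$.  By an argument based on the {\it eluder dimension} \cite{RV13,RV14}, few trials are needed when $\epsilon\sqrt{d}$ is a small constant.  The two conditions leave a grey region, which widens as $n$ grows.

Later work developed both accounts.  Lattimore, Szepesv\'ari, and Weisz \cite{LSW} sharpened the upper bound for linear models and expressed the lower bound as $\exp(\Omega(d\epsilon^2/\epsilon'^2))$ trials, where $\epsilon'$ is the tolerance.  Du, Lee, Mahajan, and Wang \cite{DLMW} treated arbitrary classes of eluder dimension $d$ in deterministic systems.  They showed that $O(d)$ episodes suffice when $\epsilon\sqrt{d}$ is small relative to the optimality gap, and used a linear example to show that this condition is needed up to logarithmic factors.  Linear examples, however, can force only polynomially many trials while $\epsilon\sqrt{d}/\epsilon'$ stays bounded (see Section \ref{se:discussion}).  Since classes of small eluder dimension can be far from linear \cite{LKFS}, this leaves open what the eluder dimension itself guarantees in the grey region.

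We answer this question with matching bounds in terms of $\kappa = 2d\epsilon^2/\epsilon'^2$.  Just above $\kappa = 1$, the logarithm of the number of trials is asymptotic to $(\kappa-1)^3 d/6$.  For $\kappa \geq 2$ it is of order $d \log \kappa$, whereas the bound of \cite{LSW} has an exponent of order $\kappa$.  In particular, a fixed error and a fixed tolerance can require $d^{\Omega(d)}$ trials.  The lower bounds come from a needle in a haystack, paired with a model class that carries no information about the needle.  Most of our effort goes into showing that, near $\kappa=1$, no other example is harder, even in the constant $1/6$.

Section \ref{se:bandit} sets out the problem.  Section \ref{se:lower} constructs the examples, and Section \ref{se:upper} states the upper bounds, whose proofs are in the appendix.  Section \ref{se:discussion} describes the resulting regimes and compares them with those of linear models.

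\section{A Misspecified Bandit Problem}
\label{se:bandit}

Let $\Xscr$ be a finite set of actions and $f^*:\Xscr \to [0,1]$ an unknown reward function.  In each trial, an agent picks an action $x$ and observes $f^*(x)$ without noise.  In place of a feature map, the agent is given a finite class $\Gscr$ of real-valued {\it models} on $\Xscr$ and a number $\epsilon > 0$ such that
\begin{equation}
\label{eq:accuracy}
\|f^* - g^*\|_\infty \leq \epsilon \quad \text{for some } g^* \in \Gscr.
\end{equation}
It must output an action that is $\epsilon'$-optimal, meaning that its reward is at least $\max_x f^*(x) - \epsilon'$.  We assume throughout that $4\epsilon \leq \epsilon' \leq 1-\epsilon$.  Logarithms are natural.

Following \cite{RV13}, call $x_1,\ldots,x_L$ an {\it eluder sequence at scale $\gamma>0$} if for each $i$ there are {\it witnesses} $g,g' \in \Gscr$ with
$$\sum_{j<i} \big(g(x_j)-g'(x_j)\big)^2 \leq \gamma^2 \qquad \text{and} \qquad |g(x_i)-g'(x_i)| > \gamma.$$
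We say that $\Gscr$ has {\it eluder dimension at most $d$} if no eluder sequence, at any scale, is longer than $d$.  Our examples meet this requirement at all scales.  Our upper bounds use it only at scales $\gamma \geq \epsilon/d$.

Let $Q = Q(d,\epsilon,\epsilon')$ be the least $T$ with the following property.  For every $(\Xscr,\Gscr)$ of eluder dimension at most $d$, some algorithm uses at most $T$ trials and, for every $f^*$ satisfying \eqref{eq:accuracy}, outputs an $\epsilon'$-optimal action with probability at least $1/2$.  The algorithm may be randomized, although those that we give are deterministic.  We measure misspecification by
$$\kappa = \frac{2 d \epsilon^2}{\epsilon'^2}, \qquad \eta = \kappa - 1.$$
In asymptotic statements, $d \to \infty$, the parameters $\epsilon$ and $\epsilon'$ may depend on $d$, and $a \ll b$ means $a/b \to 0$.

\section{A Lower Bound}
\label{se:lower}

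The first bound below is strongest near $\kappa=1$, and the second for large $\kappa$.

\begin{theorem}
\label{th:lower}
For all $d$, $\epsilon$, and $\epsilon'$, with $r = \max\{0,\ d - (\epsilon'+\epsilon)^2/(2\epsilon^2)\}$,
$$\text{\rm (a)}\quad Q \geq \frac14 \exp\left(\frac{r^3}{6d(d+r+2)}\right) - 2,
\qquad \text{\rm (b)}\quad Q \geq \frac14 \left(\frac{\kappa}{70}\right)^{d/128} - 2.$$
\end{theorem}

\noindent When $\eta \geq 0$, we have $r = \eta d/(1+\eta) - O(\sqrt{d})$.  The exponent in (a) is therefore $(1/6+o(1))\eta^3 d$ for $d^{-1/2} \ll \eta \ll 1$.

Both bounds come from one example.  Let $\Xscr = [n] = \{1,\ldots,n\}$, and let $\sigma$ be a {\it symmetric} $n \times n$ matrix with entries in $[-1,1]$.  For each $a \in [n]$, define a reward function and a model by
$$f_a(x) = (\epsilon'+\epsilon)\, {\bf 1}(x=a), \qquad
g_a(x) = \begin{cases} \epsilon' & \text{if } x = a, \\ \epsilon\, \sigma_{ax} & \text{if } x \neq a. \end{cases}$$
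Let $\Gscr = \{g_1,\ldots,g_n\}$.  Then $\|f_a - g_a\|_\infty \leq \epsilon$, and $a$ is the only $\epsilon'$-optimal action for $f_a$.  If $a$ is uniformly distributed, an agent with $T$ trials succeeds with probability at most $(T+1)/n$.  Hence $Q \geq n/2 - 1$, provided that $\Gscr$ has eluder dimension at most $d$.  We will show that a random $\sigma$ achieves this, by a counting argument in the style of Erd\H{o}s's bound on Ramsey numbers \cite{Erdos}.  We may assume below that $n \geq 2$, since the bounds are otherwise trivial.

By symmetry, $|g_a - g_b|$ takes the same value $\epsilon' - \epsilon\sigma_{ab} \geq 3\epsilon$ at $a$ and at $b$.  Elsewhere it is at most $2\epsilon$.  So any eluder sequence $x_1,x_2,\ldots$, with scale $\gamma$ and witnesses $g_{a_i},g_{b_i}$, consists of distinct actions and satisfies
\begin{equation}
\label{eq:fresh}
\gamma < \epsilon'+\epsilon, \qquad a_i, b_i \notin \{x_1,\ldots,x_{i-1}\}.
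\end{equation}
We regard the pairs $\{a_i,b_i\}$ as edges of a graph on $[n]$.

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Suppose $r>0$, and let $m = d-r = (\epsilon'+\epsilon)^2/(2\epsilon^2)$.  Take
$$n = \left\lfloor \frac12 \exp\left(\frac{r^3}{6d(d+r+2)}\right) \right\rfloor \leq \frac12 e^{d/12},$$
and let the entries of $\sigma$ above the diagonal be independent uniform signs.

Fix distinct actions $x_1,\ldots,x_{d+1}$ and edges $\{a_i,b_i\}$, $i \in I$, that satisfy the second part of \eqref{eq:fresh} and form a forest.  Then the products
$$s_{ij} = \sigma_{a_i x_j}\sigma_{b_i x_j}, \qquad i \in I,\ j<i,$$
are independent uniform signs.  For a single $j$, this holds because the edges form a forest.  Different values of $j$ involve disjoint sets of entries, since those used for $j$ join $x_j$ to a point outside $\{x_1,\ldots,x_j\}$.  We now bound the probability of an eluder sequence of length $d+1$.

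Suppose first that its scale is $\gamma < 2\epsilon$.  Each pair of witnesses must then agree exactly at all earlier actions.  The edges form a forest, for if $i$ were the earliest edge of a cycle, the other edges would force $g_{a_i}(x_i) = g_{b_i}(x_i)$.  All $s_{ij}$ equal $1$, so such a sequence exists with probability at most
$$n^{3(d+1)}\, 2^{-d(d+1)/2} \leq 8^{-(d+1)}.$$

Suppose next that $\gamma \geq 2\epsilon$.  Then $x_i \in \{a_i,b_i\}$, say $x_i = b_i$.  By \eqref{eq:fresh}, $b_i$ lies on no later edge, so the edges again form a forest.  With $t = i-1$, the witness condition and \eqref{eq:fresh} give
$$\epsilon^2\Big(2t - 2\sum_{j<i} s_{ij}\Big) \leq 2m\epsilon^2, \qquad \text{that is,} \qquad \sum_{j<i} s_{ij} \geq t - m.$$
We retain this condition only when $t>m$, which leaves at most $r+1$ indices.  The actions and the retained $a_i$ can be chosen in at most $n^{d+r+2}$ ways.  By Hoeffding's inequality, each choice succeeds with probability at most
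$$\exp\Big(-\sum_{m<t\leq d} \frac{(t-m)^2}{2d}\Big) \leq \exp\Big(-\frac{r^3}{6d}\Big).$$
The total is at most $2^{-(d+r+2)}$.  The two cases together have probability less than one, so some $\sigma$ gives eluder dimension at most $d$.
\end{proof}

For large $\kappa$, we draw the entries from an interval.  The edges need no longer form a forest, but they contain a large one.

\begin{lemma}
\label{le:forest}
The edges of an eluder sequence of length $l$ contain a forest with at least $l/30$ edges.
\end{lemma}

\begin{proof}
Let $G_j$ be the graph with edges $\{a_i,b_i\}$, $i > j$, and let $\tau_j$ be the number of its maximal forests.  Let $v$ be the number of edges in a maximal forest of $G_0$.  We use two standard facts about electrical networks \cite{LP}.  Adding an edge within a connected component multiplies the number of maximal forests by $1+\rho$, where $\rho$ is the effective resistance between its endpoints $a$ and $b$.  Also, for any function $p$ on the vertices, $(p(a)-p(b))^2$ is at most $\rho$ times the sum of the squared differences of $p$ across edges.

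Let $D_j = \sum_{i>j} (g_{a_i}(x_j) - g_{b_i}(x_j))^2$.  Since $\sum_j D_j \leq l\gamma^2$, at least $l/2$ indices have $D_j \leq 2\gamma^2$.  For all but at most $v$ of them, $a_j$ and $b_j$ are connected in $G_j$.  Taking $p(a) = g_a(x_j)$ then gives $\rho \geq 1/2$, so that $\tau_{j-1} \geq \frac32 \tau_j$.  For every other index, $\tau_{j-1} \geq \tau_j$.  Thus
$$(3/2)^{l/2-v} \leq \tau_0 \leq \binom{l}{v} \leq (el/v)^v,$$
and this fails when $v \leq l/30$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Suppose $\kappa > 70$.  Take $n = \lfloor \frac12 (\kappa/70)^{d/128} \rfloor$, and let the entries of $\sigma$ above the diagonal be independent and uniform on $[-1,1]$.  Put $l = \lceil d/2 \rceil$ and $v = \lceil l/30 \rceil$.

Suppose there is an eluder sequence of length $2l$.  Apply Lemma \ref{le:forest} to its second half.  By \eqref{eq:fresh}, we obtain a forest with $v$ edges that avoids $x_1,\ldots,x_l$, such that the vectors $(g_a(x_j))_{j \leq l}$ at adjacent vertices are within Euclidean distance $2\epsilon'$.

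For a fixed choice of actions and forest, these vectors are independent and uniform on $[-\epsilon,\epsilon]^l$.  Root each tree and reveal the vectors from the root outward.  The unit ball of $\mathbb{R}^l$ has volume at most $(2\pi e/l)^{l/2}$, so each edge meets its requirement with conditional probability at most
$$\left(\frac{2\pi e\, \epsilon'^2}{l \epsilon^2}\right)^{l/2} \leq \left(\frac{70}{\kappa}\right)^{d/4}.$$
There are at most $n^{l+2v} \leq n^{32v}$ choices, and $n^{32}(70/\kappa)^{d/4} < 1$.  So for some $\sigma$ the eluder dimension is at most $2l-1 \leq d$.
\end{proof}

\section{A Matching Upper Bound}
\label{se:upper}

The next result applies to every model class and every reward function in the problem of Section \ref{se:bandit}.

\begin{theorem}
\label{th:upper}
{\rm (a)} For all $d$, $\epsilon$, and $\epsilon'$,
$$Q \leq d + 1 + \big(1+\sqrt{8\kappa}\big)^d.$$
If $R = \epsilon'/\epsilon - 2$ satisfies $R^2 > 2d$, then also $Q \leq d + 1 + R^2/(R^2-2d)$.

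\noindent {\rm (b)} If $(\log d/d)^{1/3} \ll \eta \ll 1$, then
$$\log Q \leq \left(\frac16 + o(1)\right)\eta^3 d.$$
\end{theorem}

\noindent Part (a) is a packing argument: it fixes a set of at most $d$ actions and counts the models that can be far apart on it.  Such a count cannot give (b), because random binary codes supply packings of size $\exp(\Omega(\eta^2 d))$.

The proof of (b) chooses actions and witnesses jointly.  The example of Section \ref{se:lower} suggests how.  There, the first $m \approx d/(1+\eta)$ terms of an eluder sequence are easy to find.  The $i$th of the remaining $r \approx \eta d$ terms needs two models whose errors have correlation about $i/m$ on the first $m$ actions.  Given $r$ pairs of models, the fraction of actions that display these correlations should be about
$$\exp\Big(-\frac12\sum_{i \leq r} (i/m)^2\Big) \approx \exp\Big(-\frac{r^3}{6m^2}\Big).$$
A haystack larger than the reciprocal of this number should therefore contain an eluder sequence that is too long.  Lemma \ref{le:chain} in the appendix proves this for an arbitrary pattern of errors.

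\section{Discussion}
\label{se:discussion}

Together, the two theorems give the following description of $Q$.

\begin{corollary}
\label{co:law}
As $d \to \infty$:
\begin{enumerate}
\item[\rm (i)] If $(\log d/d)^{1/3} \ll \eta \ll 1$, then $\log Q = (1/6+o(1))\,\eta^3 d$.
\item[\rm (ii)] If $\eta \gg (\log d/d)^{1/3}$, then $\log Q = \Theta\big(d \min\{\eta^3, \log(1+\eta)\}\big)$.
\item[\rm (iii)] $Q$ is bounded by a polynomial in $d$ if and only if $\eta \leq O((\log d/d)^{1/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{th:lower}(a) and \ref{th:upper}(b).  The lower bound in (ii) follows from Theorem \ref{th:lower}(a) when $\kappa \leq 70^2$ and from Theorem \ref{th:lower}(b) otherwise.  For the upper bound, every subsequence has a further subsequence on which $\eta$ tends to zero or stays bounded away from zero, and Theorem \ref{th:upper} covers both cases.

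In (iii), necessity follows from (ii).  For sufficiency, suppose $\log Q/\log d \to \infty$ along a subsequence.  Lowering $\epsilon'$ cannot decrease $Q$.  Lower it so that $\eta \to 0$ and $\log d \ll \eta^3 d \ll \log Q$, where $Q$ is the original value.  This contradicts (i).
\end{proof}

Van Roy and Dong read the lower bound of \cite{DKWY} as a statement about the error that uninformative features can achieve.  With $d$ such features, all $n$ one-hot functions can be approximated with $\epsilon^2 = 8\log n/d$.  Our results identify the best such error for a class of eluder dimension $d$.  For $\log d \ll \log n \ll d$, it satisfies
$$\epsilon^2 = \frac{1}{2d}\left(1 + (1+o(1))\left(\frac{6\log n}{d}\right)^{1/3}\right).$$
The example of Section \ref{se:lower}, with $\epsilon' = 1-\epsilon$, attains this value.  Lemma \ref{le:chain}, applied to the matrix of errors divided by $\epsilon$, shows that a smaller value forces an eluder sequence of length $d+1$ at scale $1-3\epsilon$.  The number of actions, which widens the grey region of \cite{VD}, thus enters only through a lower-order term.

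Linear models behave differently.  Barvinok \cite{Barvinok} proved that for $d^{-1/2} < \lambda < 1/2$, every symmetric convex body $K \subset \mathbb{R}^d$ admits a polytope $P$ with $\exp(O(d\lambda^2\log(1/\lambda)))$ vertices and $\lambda K \subseteq P \subseteq K$.  Let $K$ be the symmetric convex hull of the feature vectors, and express each vertex of $P$ through $d+1$ actions.  After trying these actions, any two consistent linear models differ by at most $2\epsilon/\lambda$ everywhere.  With $\lambda = 8\epsilon/\epsilon'$, this yields an $\epsilon'$-optimal action in $d^{O(\kappa)}$ trials, for fixed $\kappa \geq 1$ and large $d$.  At any fixed $\kappa>1$, then, $d$ linear features need polynomially many trials, while eluder dimension $d$ can require exponentially many.  Efficient learning there has to draw on more than the eluder dimension.

Two questions remain.  We have not determined the leading constant of $\log Q$ when $\eta$ is bounded away from zero.  Nor do we determine the exponent for linear models, where the known bounds differ by the logarithmic factor that also appears in rank bounds for perturbed identity and triangular matrices \cite{Alon,Milo}.

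\begin{thebibliography}{99}

\bibitem{VD} B.~Van Roy and S.~Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv:1911.07910, 2019.

\bibitem{DKWY} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In {\it ICLR}, 2020.

\bibitem{RV13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In {\it NeurIPS}, 2013.

\bibitem{RV14} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. {\it Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In {\it ICML}, 2020.

\bibitem{DLMW} S.~S. Du, J.~D. Lee, G.~Mahajan, and R.~Wang. Agnostic $Q$-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125, 2020.

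\bibitem{LKFS} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. In {\it NeurIPS}, 2022.

\bibitem{Erdos} P.~Erd\H{o}s. Some remarks on the theory of graphs. {\it Bulletin of the American Mathematical Society}, 53:292--294, 1947.

\bibitem{LP} R.~Lyons and Y.~Peres. {\it Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Barvinok} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. {\it International Mathematics Research Notices}, 2014(16):4341--4356, 2014.

\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. {\it Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem{Milo} T.~Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.

\bibitem{Plotkin} M.~Plotkin. Binary codes with specified minimum distance. {\it IRE Transactions on Information Theory}, 6:445--450, 1960.

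\bibitem{WV} Z.~Wen and B.~Van Roy. Efficient exploration and value function generalization in deterministic systems. In {\it NeurIPS}, 2013.

\bibitem{AKS} K.~Amin, M.~Kearns, and U.~Syed. Bandits, query learning, and the haystack dimension. In {\it COLT}, 2011.

\bibitem{Talagrand} M.~Talagrand. {\it Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:upper}(a)}

Let $A(t,R)$ be the largest number of points in $[-1,1]^t$ whose pairwise Euclidean distances exceed $R$.  It is nondecreasing in $t$, and
\begin{equation}
\label{eq:packing}
A(t,R) \leq \left(1+\frac{2\sqrt{t}}{R}\right)^t, \qquad\quad A(t,R) \leq \frac{R^2}{R^2-2t} \quad \text{if } R^2>2t.
\end{equation}
The first bound compares volumes of balls.  The second is Plotkin's argument \cite{Plotkin}: any $k$ such points satisfy $k(k-1)R^2 \leq \sum_{a,b}\|v_a-v_b\|_2^2 \leq 2k^2 t$.

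We use an optimistic algorithm, as in \cite{WV}.  In trial $t$, it chooses $(g_t,x_t)$ to maximize $g(x)$ over all actions $x$ and all models $g$ that are within $\epsilon$ of every earlier observation.  It outputs the best action tried.

Suppose that none of $x_1,\ldots,x_T$ is $\epsilon'$-optimal.  Let $R = \epsilon'/\epsilon-2$ and $h_{ts} = (g_t(x_s)-f^*(x_s))/\epsilon$.  Then $|h_{ts}| \leq 1$ for $s<t$.  Since $g_t(x_t) \geq \max g^* \geq \max f^* - \epsilon$, we also have $h_{tt} > R+1$.

Starting from $S = \emptyset$, go through $t=1,\ldots,T$, and add $t$ to $S$ if some $t' \in (t,T]$ satisfies $\sum_{s \in S}(h_{ts}-h_{t's})^2 \leq R^2$.  In that case $h_{tt} - h_{t't} > R$.  So the actions indexed by $S$ form an eluder sequence at scale $R\epsilon$, and $|S| \leq d$.

To each $t$ outside the final set $S$, assign the vector $(h_{ts}{\bf 1}(s<t))_{s \in S} \in [-1,1]^S$.  If $t<t'$ are two such indices, their vectors are more than $R$ apart on the coordinates $s<t$ alone, because $t$ was not added.  Hence $T \leq d + A(d,R)$, and so $Q \leq d+1+A(d,R)$.  Both claims now follow from \eqref{eq:packing}, since $R \geq \epsilon'/(2\epsilon)$ gives $2\sqrt{d}/R \leq \sqrt{8\kappa}$. \qed

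\section{Proof of Theorem \ref{th:upper}(b)}

We first show that a hard problem contains a large haystack, and then that a large haystack contains a long eluder sequence.  A {\it haystack of size $n$} consists of models $g_1,\ldots,g_n$, actions $x_1,\ldots,x_n$, and numbers $c_1,\ldots,c_n$ such that
$$g_b(x_b) - c_b > \epsilon'-\epsilon, \qquad |g_a(x_b) - c_b| \leq \epsilon \quad \text{for } a \neq b.$$
The next lemma adapts the greedy elimination argument of Amin, Kearns, and Syed \cite{AKS}.

\begin{lemma}
\label{le:haystack}
If $\Gscr$ has no haystack of size $n$, then $1 + 8n\log|\Gscr|$ trials suffice to find an $\epsilon'$-optimal action.
\end{lemma}

\begin{proof}
Maintain a set $V$, initially $\Gscr$.  On observing $y$ at $x$, discard each $g$ with $|g(x)-y|>\epsilon$ or with $\max g \leq y+\epsilon'-\epsilon$.  The model $g^*$ can be discarded only for the second reason, and then $x$ is $\epsilon'$-optimal.  So we may stop when $V$ is empty and output the best action tried.  It suffices to show that there is always an action at which every outcome discards at least a fraction $1/(8n)$ of $V$.

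Suppose instead that every $x$ has an outcome $c(x)$ that discards less.  Let $\hat{x}$ maximize $c$, and let $V'$ be the set of models that survive the outcome $c(\hat{x})$ at $\hat{x}$.  Then $|V'| \geq |V|/2$, and each $g \in V'$ has $\max g > \max c + \epsilon'-\epsilon$.  Draw $g_1,\ldots,g_{2n}$ independently and uniformly from $V'$.  Let $x_b$ maximize $g_b$, and put $c_b = c(x_b)$.  For $a \neq b$, the event $|g_a(x_b)-c_b|>\epsilon$ has probability at most $1/(4n)$.  Some draw therefore has at most $n$ such events.  Deleting one index for each of them leaves a haystack of size at least $n$.
\end{proof}

Fix an integer $m$ and a matrix $h \in [-1,1]^{n \times n}$.  A {\it chain} is a sequence of pairs $(a_1,b_1),(a_2,b_2),\ldots$ in $[n]^2$ such that, for each $i$,
$$a_i \neq b_i, \qquad a_i,b_i \notin \{b_1,\ldots,b_{i-1}\}, \qquad \sum_{j<i} (h_{a_i b_j} - h_{b_i b_j})^2 \leq 2m.$$
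We call $b_1,b_2,\ldots$ its {\it columns}.  Diagonal entries of $h$ play no role.

\begin{lemma}
\label{le:chain}
Fix $\delta>0$.  Let $m$ and $r$ be integers with $m \to \infty$ and $(m^2\log m)^{1/3} \ll r \ll m$, and suppose that
$$\log n \geq (1+\delta)\,\frac{r^3}{6m^2}.$$
Then, for large $m$, every $h \in [-1,1]^{n\times n}$ has a chain of length $m+r$.
\end{lemma}

\begin{proof}
Suppose there are matrices with no such chain for arbitrarily large $m$.  All limits are taken along these.  Put $\beta = r/m$, so that $\beta \to 0$.  The hypotheses imply that $\sqrt{m\log m} = o(r)$ and that $n$ grows faster than any power of $m$.

Write $h_a$ for the function $x \mapsto h_{ax}$.  For a pair $e=(a,b)$, let
$$Y_e = 1 - \tfrac12 (h_a-h_b)^2,$$
a function from $[n]$ to $[-1,1]$.  The inequality required of the $i$th pair $e_i$ of a chain becomes
\begin{equation}
\label{eq:chain}
\sum_{j<i} Y_{e_i}(b_j) \geq i-1-m.
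\end{equation}
We write $\E_e$ and $\Prob_e$ when $e$ is uniform on $[n]^2$, and $\E_a$ when $a$ is uniform on $[n]$.  Note that
\begin{equation}
\label{eq:mean}
\bar{Y} := \E_e Y_e = 1 - \E_a h_a^2 + (\E_a h_a)^2 \geq \E_a (1-h_a^2) \geq 0.
\end{equation}
For a probability distribution $\nu$ on $[n]$, let $\nu(\psi)$ be the mean of a function $\psi$.  Call $\nu$ {\it spread} if no point has mass above $m^{-3}$.

\medskip
\noindent {\it Step 1: The first $m$ columns.}  Let $\nu$ be spread, and fix at most $m$ pairs.  We claim that there is a chain of length $m$ whose columns $x_1,\ldots,x_m$ avoid all indices in these pairs and satisfy, for each of the fixed pairs $e$,
\begin{equation}
\label{eq:sample}
\sum_{j \leq m}Y_e(x_j) \geq m\,\nu(Y_e) - 2\sqrt{m\log m}.
\end{equation}

Draw the $x_j$ independently from $\nu$.  By Hoeffding's inequality, \eqref{eq:sample} fails for a given pair with probability at most $m^{-2}$.  Given $x_1,\ldots,x_{j-1}$, restrict the rows indexed outside this set to these columns.  Call such a row isolated if it is more than $\sqrt{2m}$ away from all the others.  By \eqref{eq:packing}, at most $A(m-1,\sqrt{2m}) \leq m$ rows are isolated.  Any other row $b$ has a partner $a$ for which $(a,b)$ extends the chain.  So $x_j$ must avoid at most $4m$ values, and the total failure probability is at most $5/m$.

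\medskip
\noindent {\it Step 2: Estimates for a uniform pair.}  Let $\nu$ be spread.  There cannot be $r$ pairs, with $2r$ distinct indices, that all have $\nu(Y_e)>3\beta$.  Otherwise we could append them to the chain of Step 1, since for each of them the left side of \eqref{eq:chain} would be at least $3r-o(r)-r \geq r$.  Considering a maximal matching of such pairs, and allowing for $a=b$, we obtain
\begin{equation}
\label{eq:tail}
\Prob_e\big(\nu(Y_e)>3\beta\big) \leq \frac{4r+1}{n}.
\end{equation}
The positive part of $\nu(Y_e)$ therefore has mean at most $4\beta$.  With \eqref{eq:mean}, this gives
\begin{equation}
\label{eq:small}
\nu(\bar{Y}) \leq 4\beta, \qquad \E_e|\nu(Y_e)| \leq 8\beta.
\end{equation}
Let $\Delta_e = Y_e - h_ah_b = \frac12(1-h_a^2)+\frac12(1-h_b^2) \geq 0$.  By \eqref{eq:mean} and \eqref{eq:small}, $\E_e\,\nu(\Delta_e) \leq 4\beta$.  We also have $1-Y_e^2 \leq 1-h_a^2h_b^2+2\Delta_e \leq 4\Delta_e$.  Moreover, for any fixed function $\psi$ with $|\psi| \leq 1$,
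$$\E_e\, \nu(\psi h_ah_b)^2 = \sum_{x,x'}\nu(x)\nu(x')\psi(x)\psi(x')\big(\E_a h_{ax}h_{ax'}\big)^2 \leq \E_e\,\nu(h_ah_b)^2,$$
and the right side is at most $\E_e|\nu(h_ah_b)| \leq 12\beta$.  For large $m$, it follows that
\begin{equation}
\label{eq:orthogonal}
\E_e\,\nu(1-Y_e^2) \leq 16\beta, \qquad \E_e|\nu(\psi Y_e)| \leq \sqrt{12\beta}+4\beta \leq 4\sqrt{\beta}.
\end{equation}

\medskip
\noindent {\it Step 3: A planted column.}  Fix $\zeta \in (0,1/5]$ with $(1+5\zeta)^3<1+\delta$.  Let $k=5r$ and
$$\beta_i = \frac{\max\{0,(1+5\zeta)r-i\}}{m}, \qquad i=1,\ldots,k.$$
Then $\beta_i \leq 2\beta$ and $\frac12\sum_i\beta_i^2 \leq (1+5\zeta)^3r^3/(6m^2)$.  Draw $X$ uniformly from $[n]$.  Given $X$, draw pairs $e_i=(a_i,b_i)$ independently, where $e_i$ has density $e \mapsto 1+\beta_i(Y_e(X)-\bar{Y}(X))$ relative to the uniform distribution.  Define
$$L_i = 1+\beta_i(Y_{e_i}-\bar{Y}), \qquad W = \prod_{i \leq k} L_i, \qquad Z = \frac1n\sum_x W(x).$$
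Then $Z$ is the density of $(e_1,\ldots,e_k)$ relative to the uniform distribution.  From now on, $\nu = W/(nZ)$ denotes the conditional distribution of $X$ given the pairs.  We claim that
\begin{equation}
\label{eq:spread}
\Prob\Big(\max_x \nu(x) > \tfrac12 m^{-3}\Big) = o(1).
\end{equation}

We use $(1+z)\log(1+z) = z+z^2/2+O(|z|^3)$ and the fact that $Y_e(X)$ has variance at most one for uniform $e$.  These give, for some fixed $c>0$ and all large $m$,
$$\E[\log W(X) \mid X] \leq \frac{1+o(1)}{2}\sum_i\beta_i^2 \leq (1-2c)\log n.$$
Given $X$, the terms $\log L_i(X)$ are independent and at most $3\beta_i$ in absolute value, and $\sum_i \beta_i^2 \leq 2\log n$.  By Hoeffding's inequality, $W(X) \leq n^{1-c}$ except with probability at most $n^{-c^2/36}$.  Since $Z$ is the density of the pairs, $\Prob(Z<n^{-c/2}) \leq n^{-c/2}$.  Outside these two events, $\nu(X) \leq n^{-c/2}$.  Finally, $X$ has conditional law $\nu$, so $\Prob(\max_x\nu(x)>\theta) \leq \theta^{-1}\Prob(\nu(X)>\theta)$ for every $\theta>0$.  As $n$ is superpolynomial in $m$, this proves \eqref{eq:spread}.

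\medskip
\noindent {\it Step 4: Many pairs are correlated under $\nu$.}  We claim that, with probability $1-o(1)$, for all $t \geq 0$,
\begin{equation}
\label{eq:count}
\#\{i : m\,\nu(Y_{e_i}) \geq t\} \geq (1+3\zeta)r - t - o(r).
\end{equation}
We follow the cavity method \cite{Talagrand}, removing two pairs at a time.  Fix $i \neq j$, and let $\nu'$ be the conditional distribution of $X$ given the other pairs.  All estimates are uniform in $i$ and $j$.  We have $\nu = \nu' L_iL_j/\nu'(L_iL_j)$ and $L_iL_j = 1+O(\beta)$, so by \eqref{eq:spread}, $\nu'$ is spread with probability $1-o(1)$.  Given the other pairs, $(e_i,e_j)$ has density $\nu'(L_iL_j) = 1+O(\beta)$ relative to two independent uniform pairs.  Expanding the ratio, for $|\psi| \leq 1$,
\begin{equation}
\label{eq:cavity}
\nu(\psi) = \nu'(\psi) + \sum_{l \in \{i,j\}} \beta_l\, {\rm Cov}_{\nu'}(\psi,\, Y_{e_l}-\bar{Y}) + O(\beta^2).
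\end{equation}

Suppose $\nu'$ is spread.  By \eqref{eq:small}, the covariance in \eqref{eq:cavity} differs from $\nu'(\psi Y_{e_l})$ by $O(\beta)$ in mean absolute value.  By \eqref{eq:orthogonal}, $\nu'(\psi Y_{e_l})$ is in the same sense $1+O(\beta)$ if $\psi=Y_{e_l}$, and $O(\sqrt{\beta})$ if $\psi$ does not involve $e_l$.  When $\nu'$ is not spread, the covariance is still bounded.  Hence
\begin{equation}
\label{eq:shift}
\E\big|\nu(Y_{e_i})-\nu'(Y_{e_i})-\beta_i\big| = o(\beta), \qquad \E\,\E_e\big|\nu(Y_e)-\nu'(Y_e)\big| = o(\beta),
\end{equation}
and the first estimate also holds for $j$.

Let $t$ be one of the finitely many multiples of $\zeta r$ in $[0,3r]$.  Let $\varphi$ equal $0$ below $t/m$, equal $1$ above $t/m+\zeta\beta$, and be linear in between.  Put
$$U_i = \varphi\big(\nu(Y_{e_i})\big) - \E_e\,\varphi\big(\nu(Y_e)+\beta_i\big).$$
Since $\varphi$ is $1/(\zeta\beta)$-Lipschitz, \eqref{eq:shift} gives $\E|U_l-U_l'| = o(1)$ for $l \in \{i,j\}$, where
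$$U_l' = \varphi\big(\nu'(Y_{e_l})+\beta_l\big) - \E_e\,\varphi\big(\nu'(Y_e)+\beta_l\big).$$
If $e_i$ and $e_j$ were independent and uniform given the other pairs, then $U_i'$ and $U_j'$ would be conditionally independent with mean zero.  All these variables are bounded by one, so $\E[U_i'U_j'] = O(\beta)$ and $\E[U_iU_j] = o(1)$.  It follows that $\E(\sum_i U_i)^2 = o(r^2)$.  With probability $1-o(1)$, therefore,
$$\#\{i : m\,\nu(Y_{e_i}) \geq t\} \geq \sum_i \varphi\big(\nu(Y_{e_i})\big) \geq \E_e \sum_i \varphi\big(\nu(Y_e)+\beta_i\big) - o(r).$$

The $i$th term of the last sum equals one whenever
$$i \leq z_e := m\,\nu(Y_e)+(1+4\zeta)r-t,$$
so the sum is at least $\min\{z_e,k\}-1$.  We always have $z_e \leq k+m$, and $z_e \leq k$ unless $\nu(Y_e)>3\beta$.  When $\nu$ is spread, \eqref{eq:tail} and \eqref{eq:mean} thus give
$$\E_e\min\{z_e,k\} \geq \E_e z_e - o(1) \geq (1+4\zeta)r-t-o(1).$$
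Rounding an arbitrary $t \in [0,2r]$ up to a multiple of $\zeta r$ yields \eqref{eq:count}.  For $t>2r$ there is nothing to prove.

\medskip
\noindent {\it Step 5: The last $r$ columns.}  Consider the $k \times k$ matrix $M_{ij} = Y_{e_i}(b_j)$.  Any four of the pairs have joint density $1+O(\beta)$, and the uniform distribution $\mu$ on $[n]$ is spread.  Expanding the trace and applying \eqref{eq:orthogonal} to $\mu$,
$$\E\,{\rm trace}\big((MM^\top)^2\big) \leq k^4\Big(\E_e\E_{e'}\,\mu(Y_eY_{e'})^2+O(\beta)\Big)+O(k^3) = o(k^4).$$
So $M$ has operator norm $o(r)$ with probability $1-o(1)$.  The $2k$ indices in the pairs are distinct with probability $1-O(k^2/n)$.  Fix an outcome with these two properties for which $\nu$ is spread and \eqref{eq:count} holds.

List the $\ell = \lceil(1+\zeta)r\rceil$ pairs with the largest values of $\nu(Y_{e_i})$, in increasing order of that value.  Taking $t = p+\zeta r$ in \eqref{eq:count} gives a count of at least $\ell-p+1$.  Thus the pair $e$ in position $p$ has
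\begin{equation}
\label{eq:sorted}
m\,\nu(Y_e) \geq p+\zeta r.
\end{equation}
There are $O(1/\zeta)$ initial segments $S$ of the list whose length is a multiple of $\lfloor \zeta r/4\rfloor$.  Each satisfies $\|M{\bf 1}_S\|_2^2 = o(r^3)$.  So all but $o(r)$ indices $i$ have $|(M{\bf 1}_S)_i| \leq \zeta r/4$ for every such $S$.  For these indices, the sum of $M_{ij}$ over any initial segment is at least $-\zeta r/2$.

Delete the $o(r)$ exceptional pairs, which changes each such sum by $o(r)$.  Append the first $r$ remaining pairs to a chain of length $m$ supplied for them by Step 1.  For an appended pair whose original position was $p$, the right side of \eqref{eq:chain} is at most $p-1$.  By \eqref{eq:sample} and \eqref{eq:sorted}, the left side is at least
$$p+\zeta r-\zeta r/2-o(r) \geq p.$$
We have built a chain of length $m+r$, which is a contradiction.
\end{proof}

To finish, we remove the dependence on $|\Gscr|$ from Lemma \ref{le:haystack}.  Take an eluder sequence at scale $\epsilon/d$ that cannot be extended, and try its at most $d$ actions.  Among the models within $\epsilon$ of all these observations, let $\Gscr_1$ be a maximal subset whose vectors of values on the sequence are pairwise more than $\epsilon/d$ apart.  By \eqref{eq:packing}, $|\Gscr_1| \leq (1+2d^{3/2})^d$.  Some member of $\Gscr_1$ is within Euclidean distance $\epsilon/d$ of $g^*$ on the sequence.  Since the sequence cannot be extended, it is within $\epsilon/d$ of $g^*$ at every action.  Thus $\Gscr_1$ satisfies \eqref{eq:accuracy} with error $\epsilon_1 = \epsilon(1+1/d)$.

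Fix $\delta>0$, and put
$$\gamma = \epsilon'-2\epsilon_1, \qquad m = \left\lfloor \frac{\gamma^2}{2\epsilon_1^2}\right\rfloor, \qquad r = d+1-m, \qquad n = \left\lceil \exp\frac{(1+\delta)r^3}{6m^2}\right\rceil.$$
Then $m = d/(1+\eta)+O(\sqrt{d})$ and $r = (1+o(1))\eta d$, so Lemma \ref{le:chain} applies.

Suppose $\Gscr_1$ had a haystack of size $n$, with $\epsilon_1$ in place of $\epsilon$.  Let $h_{ab} = (g_a(x_b)-c_b)/\epsilon_1$ for $a \neq b$, and $h_{bb}=0$.  For large $d$, this matrix has a chain $(a_i,b_i)$ of length $d+1$.  The models $g_{a_i}$ and $g_{b_i}$ differ by more than $\gamma$ at $x_{b_i}$, while their squared differences at the earlier actions $x_{b_j}$ sum to at most $2m\epsilon_1^2 \leq \gamma^2$.  This is an eluder sequence of length $d+1$, which is impossible.

Lemma \ref{le:haystack} now gives
$$Q \leq d+1+8nd\log(1+2d^{3/2}).$$
Since $\log d \ll \eta^3 d$, we conclude that $\log Q \leq (1+\delta+o(1))\,\eta^3d/6$.  As $\delta$ was arbitrary, the proof is complete. \qed

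\end{document}
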